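# A short proof of posterior convergence for level set Cox processes

Claude

*Autonomous unpublished manuscript*

## Abstract

The level set Cox process (LSCP) is a model for point patterns whose intensity jumps across the level sets of a latent Gaussian field. Hildeman, Bolin, Wallin and Illian showed that the posterior obtained from a lattice approximation, with or without spectral truncation of the fields, converges in total variation to the posterior of the continuous model. Their argument relies on the geometry of the level sets. We give a proof of about one page that estimates the fields only at fixed locations. It treats both approximations at once, holds in every dimension, and removes the differentiability and Morse assumptions. As an application, we refine the argument to obtain a rate of convergence.

## 1 Introduction

A Cox process is a Poisson process with a random intensity. In the log-Gaussian Cox process (LGCP) of Møller et al. [7], the intensity is the exponential of one Gaussian field. Hildeman et al. [4] introduced the level set Cox process, in which a field $X_0$ selects one of $K$ other Gaussian fields at each location:

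$$
\lambda(s)=\sum_{k=1}^K e^{X_k(s)}\,\mathbb I\{c_{k-1}\le X_0(s)<c_k\}. \tag{1}
$$

For inference, they replace the point pattern by counts on a lattice and truncate the spectral expansions of the fields. Their main theoretical result, stated as two theorems in [4, Appendix A], is that the resulting posteriors converge in total variation to the exact one.

The difficulty is that $\lambda$ is discontinuous. The proof in [4] compares the exact and approximate likelihoods realization by realization, and must therefore control the lattice cells that meet a level set. It assumes that $X_0$ is a Morse function and applies Rice formulas and expected Lipschitz–Killing curvatures. The likelihood is bounded by Sobolev embedding and Fernique's theorem, and the truncation requires a second argument.

Our approach is to fix the location first. At a given $s$, the variable $X_0(s)$ almost surely differs from every threshold, so the approximate intensity at $s$ converges in probability. The likelihood is at most a product of finitely many intensity values, so lognormal moments bound its second moment. These two observations and Fubini's theorem prove the result, without any of the tools just listed.

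For the LGCP, Waagepetersen [11] proved convergence of posterior expectations under lattice refinement, and Simpson et al. [8] obtained rates in Hellinger distance. Apart from [4], these are the closest earlier results. The treatment of a truncation as a change of likelihood under a fixed prior comes from Cotter et al. [2]. Iglesias et al. [5] observed that the discontinuities of the level set map have prior probability zero, and we use the one-point version of their idea.

Deducing convergence of posteriors from convergence of likelihoods is also standard. Latz [6] does so by dominated convergence, and Sprungk [9] gives Lipschitz estimates for bounded likelihoods. The Poisson likelihood is unbounded, however, and its natural majorant involves a supremum over all locations and truncation levels. We avoid this supremum by Vitali's classical uniform integrability argument. Our contribution is to show that these elementary ingredients suffice for the LSCP.

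Section 2 describes the model and the approximations, and Section 3 states the convergence theorem. Section 4 gives an error bound, and Section 5 discusses the assumptions. The theorem is proved in Appendix A. Appendix B is needed only for the error bound.

## 2 The model and its approximations

We define the prior and the likelihood in Subsection 2.1, and the two approximations in Subsection 2.2. Throughout, $(\Omega,\Sigma,\mu_0)$ is the prior probability space, $\mathbb P$ and $\mathbb E$ refer to $\mu_0$, and $\|U\|=(\mathbb E|U|^2)^{1/2}$ for a random variable or vector $U$.

### 2.1 Level set Cox process model

Let $\mathcal D=[0,1]^d$, fix thresholds $-\infty=c_0<c_1<\dots<c_K=\infty$, and write $X=(X_0,\dots,X_K)$.

**Assumption 1.** *The fields $X_0,\dots,X_K$ are independent and Gaussian. Their realizations, mean functions and covariance functions are continuous, and $\operatorname{Var}X_0(s)>0$ for every $s\in\mathcal D$.*

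The priors in [4, Appendix A] are centered periodic Matérn fields, with covariance operators of the form $\tau^2(\kappa^2-\Delta)^{-\alpha}$. Such an operator defines a Gaussian measure on $L^2(\mathcal D)$ exactly when $\alpha>d/2$. The covariance function is then

$$
\sum_{l\in\mathbb Z^d}\gamma_l\cos\big(2\pi l\cdot(s-t)\big),\qquad \gamma_l=\tau^2(\kappa^2+4\pi^2|l|^2)^{-\alpha}, \tag{2}
$$

which is continuous because $\sum_l\gamma_l<\infty$. It is further assumed in [4] that the fields are almost surely differentiable and that $X_0$ is a Morse function with positive variance. After discarding a null set, that setting is thus a special case of Assumption 1.

The intensity (1) can be written as $\lambda(s)=f(X(s))$, where

$$
f(x)=\sum_{k=1}^K e^{x_k}\,\mathbb I\{c_{k-1}\le x_0<c_k\},\qquad x\in\mathbb R^{K+1}.
$$

Fix any observed pattern $y_1,\dots,y_n\in\mathcal D$, with $n\ge0$. For a field $Z:\mathcal D\to\mathbb R^{K+1}$, the Poisson likelihood is

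$$
L(Z)=\exp\Big(-\int_{\mathcal D}f(Z(s))\,ds\Big)\prod_{j=1}^n f(Z(y_j)). \tag{3}
$$

### 2.2 Finite dimensional approximation

Partition $\mathcal D$ into lattice cells $\mathcal D_1,\dots,\mathcal D_N$ whose maximal diameter $h$ tends to zero as $N\to\infty$. Let $\tilde s_i$ be the midpoint of $\mathcal D_i$, let $Y_i$ be the number of observations in $\mathcal D_i$, and set $t_N(s)=\tilde s_i$ for $s\in\mathcal D_i$. The lattice likelihood of [4] is

$$
\prod_{i=1}^N e^{-|\mathcal D_i|f(Z(\tilde s_i))}f(Z(\tilde s_i))^{Y_i}=L(Z\circ t_N).
$$

It is therefore the exact likelihood evaluated at a piecewise constant field.

The truncation is defined through the Karhunen–Loève expansion [1, Section 3.2], which we recall. Let $m_k$ be the mean of $X_k$. Let $e_{k1},e_{k2},\dots$ be a complete orthonormal system of eigenfunctions for the positive eigenvalues of its covariance operator, ordered by nonincreasing eigenvalue. These functions are continuous, the variables $\xi_{kj}=\int_{\mathcal D}(X_k-m_k)e_{kj}\,ds$ are independent centered Gaussians, and

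$$
X_k(s)=m_k(s)+\sum_j\xi_{kj}e_{kj}(s)\quad\text{in mean square, for every }s\in\mathcal D. \tag{4}
$$

Let $P^pX$ be the field obtained by keeping the terms with $j\le p$, and set $P^\infty X=X$. For the priors (2), this is the spectral projection used in [4]. Both approximations are now covered by the family

$$
X^{N,p}(s)=(P^pX)(t_N(s)),\qquad p\in\{1,2,\dots,\infty\}.
$$

## 3 Theoretical results

We first record that the posteriors exist.

**Proposition 2.** *Let Assumption 1 hold, and let $Z$ range over $X$ and all the fields $X^{N,p}$. Then each $L(Z)$ is a strictly positive random variable, and $\sup_Z\|L(Z)\|<\infty$. In particular,*

$$
\frac{d\mu}{d\mu_0}=\frac{L(X)}{\mathbb E L(X)},\qquad \frac{d\mu^{N,p}}{d\mu_0}=\frac{L(X^{N,p})}{\mathbb E L(X^{N,p})}
$$

*define probability measures.*

Here $\mu$ is the exact posterior. In the notation of [4], $\mu^{N,\infty}$ is the lattice posterior $\mu^N$, and $\mu^{N,p}$ with $p<\infty$ is the fully discretized posterior $\tilde\mu^N$. As in that paper, we set $d_{\mathrm{TV}}(\mu,\mu')=2\sup_{E\in\Sigma}|\mu(E)-\mu'(E)|$, which equals the $L^1(\mu_0)$ distance between the densities.

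**Theorem 3.** *Under Assumption 1,*

1. *$d_{\mathrm{TV}}(\mu,\mu^{N,\infty})\to0$ as $N\to\infty$;*
2. *$d_{\mathrm{TV}}(\mu,\mu^{N,p})\to0$ as $N\to\infty$ and $p\to\infty$, with no relation required between $N$ and $p$.*

The two parts contain the two theorems of [4]. Appendix A proves the proposition and then both parts together.

## 4 Application

Gonçalves and Dias [3] point out that the convergence result in [4] comes without an error bound. Working at fixed locations also gives such a bound. Despite the jumps of $f$, it is linear in the root mean square error of the fields.

**Proposition 4.** *Under Assumption 1 there is a constant $C$, independent of $N$ and $p$, such that*

$$
d_{\mathrm{TV}}(\mu,\mu^{N,p})\le C\sup_{s\in\mathcal D}\|X^{N,p}(s)-X(s)\|.
$$

*Suppose in addition that each $X_k$ is centered with a covariance of the form (2) and exponent $\alpha_k$. With $\nu=\min_k\alpha_k-d/2>0$ and a possibly larger $C$,*

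$$
d_{\mathrm{TV}}(\mu,\mu^{N,p})\le C\big(\omega(h)+p^{-\nu/d}\big),\qquad
\omega(h)=\begin{cases}h^{\min(\nu,1)},&\nu\ne1,\\ h\,(1+|\log h|)^{1/2},&\nu=1.\end{cases}
$$

See Appendix B for the proof. Matérn fields have continuous versions for every $\nu>0$, so the whole family satisfies Assumption 1. This includes the smoothness $\nu=1$ chosen for the rainforest data in [4], for which the realizations are not differentiable and the assumption of [4] fails.

## 5 Discussion

We have shown that convergence of the discretized LSCP posterior follows from pointwise convergence of the fields and a lognormal moment bound. No information about the size or shape of the level sets is needed.

The variance condition cannot simply be dropped. Take $d=1$, $K=2$, $c_1=0$ and $X_0(s)=-s$. Let $X_1,X_2$ be independent standard normal variables, constant in space, and observe a single point at $0$. The exact likelihood is $\exp(X_2-e^{X_1})$, whereas every lattice likelihood is $\exp(X_1-e^{X_1})$. The lattice posteriors therefore do not converge to the exact one.

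Like the theorems of [4], our results concern fixed thresholds and covariance parameters, and a model without a nugget effect. The constant in Proposition 4 depends on these parameters and on the observed pattern, and we have not tried to optimize it.

## Appendix A. Proofs

We use two textbook facts about random vectors $U_r$ that converge to $U$ in probability.

**(a)** If $g$ is a Borel function that is almost surely continuous at $U$, then $g(U_r)\to g(U)$ in probability. This is the continuous mapping theorem [10, Theorem 2.3].

**(b)** If $\|U\|$ and all $\|U_r\|$ are at most $C$, then $\mathbb E|U_r-U|\to0$. This case of Vitali's theorem follows from the Cauchy–Schwarz inequality, which gives $\mathbb E|U_r-U|\le\epsilon+2C\,\mathbb P(|U_r-U|>\epsilon)^{1/2}$ for every $\epsilon>0$.

*Proof of Proposition 2.* The realizations of $Z$ are continuous or constant on each cell. Hence they are bounded, and $Z$ is jointly measurable on $\mathcal D\times\Omega$. Since $f$ is Borel, positive and locally bounded, $L(Z)$ is a strictly positive random variable.

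The terms in (4) are orthogonal, so truncation does not increase variances. Thus there is a $b<\infty$ such that every $Z_k(s)$ is Gaussian with mean and variance at most $b$. For $q\ge0$, it follows that

$$
\mathbb E\big[f(Z(s))^q\big]\le\sum_{k=1}^K\mathbb E\,e^{qZ_k(s)}\le Ke^{qb+q^2b/2}=:B_q. \tag{5}
$$

Since $L(Z)\le\prod_jf(Z(y_j))$, Hölder's inequality gives $\|L(Z)\|^2\le B_{2n}$. ∎

*Proof of Theorem 3.* Write $Z=X^{N,p}$ and take limits along any sequence of pairs with $N\to\infty$ and $p\to\infty$. We allow $p=\infty$, so this covers both parts.

Fix $s\in\mathcal D$ and put $t=t_N(s)$. Orthogonality in (4) gives $\|P^pX(t)-P^pX(s)\|\le\|X(t)-X(s)\|$, and hence

$$
\|Z(s)-X(s)\|\le\|X(t)-X(s)\|+\|P^pX(s)-X(s)\|. \tag{6}
$$

The first term tends to zero because $|t-s|\le h$ and the means and covariances are continuous. The second tends to zero by (4).

The function $f$ is continuous off the hyperplanes $x_0=c_k$. The vector $X(s)$ almost surely avoids them, since $X_0(s)$ has a density. By (a), $f(Z(s))\to f(X(s))$ in probability. By (b) and (5), $\mathbb E|f(Z(s))-f(X(s))|\to0$.

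This holds for every $s$, and the expectation is at most $2B_1$. Fubini's theorem and bounded convergence therefore give

$$
\mathbb E\Big|\int_{\mathcal D}f(Z(s))\,ds-\int_{\mathcal D}f(X(s))\,ds\Big|\le\int_{\mathcal D}\mathbb E\big|f(Z(s))-f(X(s))\big|\,ds\to0.
$$

All $n+1$ factors in (3) thus converge in probability, so $L(Z)\to L(X)$ in probability. By (b) and Proposition 2, $\mathbb E|L(Z)-L(X)|\to0$. Finally, adding and subtracting $L(Z)/\mathbb EL(X)$ yields

$$
\begin{aligned}
d_{\mathrm{TV}}(\mu,\mu^{N,p})=\mathbb E\Big|\frac{L(X)}{\mathbb EL(X)}-\frac{L(Z)}{\mathbb EL(Z)}\Big|
&\le\frac{\mathbb E|L(X)-L(Z)|+|\mathbb EL(Z)-\mathbb EL(X)|}{\mathbb EL(X)}\\
&\le\frac{2\,\mathbb E|L(Z)-L(X)|}{\mathbb EL(X)},
\end{aligned} \tag{7}
$$

which tends to zero. ∎

## Appendix B. Proof of the error bound

*Proof of Proposition 4.* Let $Z=X^{N,p}$, $\delta=\sup_s\|Z(s)-X(s)\|$ and $\sigma^2=\min_s\operatorname{Var}X_0(s)>0$. Since $d_{\mathrm{TV}}\le2$, we may assume that $\delta\le\sigma/2$. Below, $C$ denotes constants that do not depend on $N$, $p$ or $s$.

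Let $A(s)$ be the event that $X_0(s)$ and $Z_0(s)$ lie in different intervals $[c_{k-1},c_k)$. We first show that $\mathbb P(A(s))\le C\delta$. The variables $U=X_0(s)$ and $V=Z_0(s)-X_0(s)$ are jointly Gaussian. On $A(s)$, we have $|U-c|\le|V|$ for some $c\in\{c_1,\dots,c_{K-1}\}$. For each of these thresholds, write

$$
V=a(U-c)+R,\qquad a=\frac{\operatorname{Cov}(U,V)}{\operatorname{Var}U}.
$$

Then $R$ is independent of $U$, $|a|\le\delta/\sigma\le1/2$, and $\|R\|\le\delta+|a|\,\|U-c\|\le C\delta$. The inequality $|U-c|\le|V|$ implies $|U-c|\le2|R|$. Conditioning on $R$ and bounding the density of $U$ shows that this has probability at most $4\,\mathbb E|R|/(\sigma\sqrt{2\pi})$. Summing over the thresholds proves the claim.

Next, define

$$
M(s)=1+\sum_{k=1}^K\big(e^{X_k(s)}+e^{Z_k(s)}\big),\qquad W(s)=M(s)\prod_{j=1}^nM(y_j),\qquad \eta(s)=|Z(s)-X(s)|+\mathbb I_{A(s)}.
$$

Both $f(Z(s))$ and $f(X(s))$ lie in $[0,M(s)]$. Using this on $A(s)$, and the mean value theorem on its complement, gives $|f(Z(s))-f(X(s))|\le M(s)\eta(s)$. Now replace the factors of (3) one at a time. Since $e^{-u}$ is bounded by one and 1-Lipschitz for $u\ge0$, and since $M\ge1$,

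$$
|L(Z)-L(X)|\le\int_{\mathcal D}W(s)\eta(s)\,ds+\sum_{j=1}^nW(y_j)\eta(y_j).
$$

Hölder's inequality and the exponential moments in (5) give $\|W(s)\|\le C$. Moreover, $W(s)$ depends only on $X_1,\dots,X_K$ and is therefore independent of $A(s)$. Hence

$$
\mathbb E[W(s)\eta(s)]\le\|W(s)\|\big(\delta+\mathbb P(A(s))\big)\le C\delta,
$$

and the first assertion follows from (7).

For the Matérn priors, we bound the two terms in (6) for each component $X_k$. In (2), we have $\gamma_l\le C|l|^{-2\nu-d}$ for $l\ne0$. If $|t-s|\le h$, then

$$
\|X_k(t)-X_k(s)\|^2=2\sum_l\gamma_l\big(1-\cos(2\pi l\cdot(t-s))\big)\le C\sum_{l\ne0}\frac{\min(1,|l|^2h^2)}{|l|^{2\nu+d}}\le C\omega(h)^2,
$$

where the last step follows by splitting the sum at $|l|=1/h$.

The second term in (6) vanishes if $p=\infty$. Otherwise, let $\rho\ge1$ be the value of $|l|$ corresponding to the $(p+1)$th eigenfunction. Counting lattice points gives $p\le(2\rho+1)^d\le(3\rho)^d$. The sum of $e_{kj}(s)^2$ over an orthonormal basis of one eigenspace does not depend on the basis, and the basis of sines and cosines shows that it equals the dimension of that eigenspace. Enlarging the tail of (4) to whole eigenspaces, we obtain

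$$
\|P^pX_k(s)-X_k(s)\|^2\le\sum_{|l|\ge\rho}\gamma_l\le C\rho^{-2\nu}\le Cp^{-2\nu/d}.
$$

Thus $\delta\le C(\omega(h)+p^{-\nu/d})$, which proves the second assertion. ∎
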